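\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZZ}{\mathbf{Z}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Projections of determinantal point processes without separability: the exact loss of repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\XX$ be a determinantal point process on $[0,1]^d$ with $N$ points on average, and let $\XX_I$ be its projection on a set $I$ of $\iota$ coordinates. Mazoyer, Coeurjolly and Amblard described $\XX_I$ for separable kernels and showed that projecting weakens the repulsion. We remove the separability assumption, and we determine how much repulsion the projections can keep simultaneously. For constant intensity, and more generally for intensity $O(N)$, there are two constraints. First, there is a probability vector $(a_i)$ such that the mean of $\sqrt{1-g_{\XX_I}(x,x)}$, where $g$ is the pair correlation function, is at most $\sum_{i\in I}a_i+o(1)$ for every $I$. Second, at its own scale $N^{-1/\iota}$, each $\XX_I$ is close in total variation to the superposition of a Poisson process and an independent process carrying a fraction $p_I$ of the points, with $\sum_Ip_I\le 1+o(1)$. Explicit kernels attain every probability vector $(a_i)$ and every probability vector $(p_I)$. In particular, the largest value of $1-g_{\XX_I}(x,x)$ that can be guaranteed in all $\iota$-dimensional projections tends to $(\iota/d)^2$, whereas product kernels give at most $N^{\iota/d-1}$.
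\end{abstract}

\section*{Introduction}

A design for a computer experiment is a set of points in $[0,1]^d$, with one coordinate for each input of the code. Often only some of the inputs matter, and they are not known in advance. One therefore wants the design to stay regular when it is projected on any set $I\subseteq\{1,\dots,d\}$ of coordinates. Latin hypercubes \cite{McKay} achieve this for the one-dimensional projections.

Mazoyer, Coeurjolly and Amblard \cite{MCA} proposed to draw the design from a determinantal point process (DPP) $\XX$. Their main result \cite[Theorem 2.1]{MCA} assumes that the kernel is separable:
\begin{equation}\label{eq:sep}
K(x,y)=K_I(x_I,y_I)\,K_{I^c}(x_{I^c},y_{I^c}).
\end{equation}
It gives the intensity functions of the projection $\XX_I$ and shows that its pair correlation function satisfies $g_{\XX_I}\le1$. It also measures the loss of repulsion: the value of $1-g$ on the diagonal, which we call the \emph{depth} of repulsion, drops from $1$ to $\tr(K_{I^c}^2)/\tr(K_{I^c})^2$. Under \eqref{eq:sep}, $\XX_I$ is moreover a superposition of independent DPPs \cite[Appendix C]{MCA}.

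For stationary kernels that are separable for every $I$, this loss is severe. With $N$ points, some projection on $\iota$ coordinates has depth at most $N^{\iota/d-1}$. This leaves open whether the loss is due to separability or is a feature of all DPPs. The sequel \cite{CMA} studies Monte Carlo integration with a separable kernel, and notes in its Section 2.2 that the non-separable ensembles of \cite{BH} are not covered by the theory. Recent work such as \cite{TGBG} improves the variance of determinantal quadrature, and the most repulsive stationary DPPs in a fixed dimension are identified in \cite{BL}. We know of no earlier result on the best repulsion that can be reached in several projections at once.

This paper answers that question. Theorem~\ref{thm:law} describes $\XX_I$ for every continuous covariance kernel. This step is elementary, and it provides the operators on which the rest is built. Our main results are Theorem~\ref{thm:depth}, which determines asymptotically the maximal families of depths, and Theorem~\ref{thm:local}, which describes the local distribution of all the projections. Both say that the projections share one unit of repulsion, and every way of sharing it is possible. Product kernels leave all projections but at most one locally Poisson. With suitable non-separable kernels, all $2^d-1$ projections have a repulsive local limit.

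Section~\ref{sec:back} fixes the notation. Section~\ref{sec:main} states and discusses the three theorems. Section~\ref{sec:ex} treats product kernels and constructs the optimal ones, and Section~\ref{sec:num} compares them numerically. The proofs are given in the appendices.

\section{Background and notation}\label{sec:back}

\subsection{Spatial point processes}

Let $d\ge2$, $\overline d=\{1,\dots,d\}$ and $B=B_1\times\dots\times B_d$, where each $B_i\subset\RR$ is compact. After discarding a null set, we may assume that Lebesgue measure has full support on each $B_i$. For $I\subseteq\overline d$ we write $\iota=|I|$, $I^c=\overline d\setminus I$, $B_I=\prod_{i\in I}B_i$ and $x_I=(x_i)_{i\in I}$. For $a\in\RR^d$ we put $a(I)=\sum_{i\in I}a_i$.

The $k$th intensity function $\rho^{(k)}_\XX$ of a point process $\XX$ is the density of its $k$th factorial moment measure, and $\rho_\XX=\rho_\XX^{(1)}$. Where $\rho_\XX>0$, the pair correlation function is $g_\XX(x,y)=\rho_\XX^{(2)}(x,y)/(\rho_\XX(x)\rho_\XX(y))$. We use continuous versions of these functions, including on the diagonal. For $I\ne\emptyset$, the projection $\XX_I=\{x_I:x\in\XX\}$ satisfies \cite[Lemma 2.1]{MCA}
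\begin{equation}\label{eq:proj}
\rho^{(k)}_{\XX_I}(x^{(1)},\dots,x^{(k)})=\int_{B_{I^c}^k}\rho^{(k)}_\XX\big((x^{(1)},u^{(1)}),\dots,(x^{(k)},u^{(k)})\big)\de u^{(1)}\cdots\de u^{(k)}.
\end{equation}
The distance $\dTV$ between two point processes is half the total variation norm of the difference of their laws.

\subsection{Determinantal point processes}

As in \cite{MCA}, a kernel is a continuous covariance function on $B\times B$, with Mercer expansion
\[
K(x,y)=\sum_{j\in\mathcal N}\lambda_j\phi_j(x)\overline{\phi_j(y)}.
\]
We identify it with its integral operator. When $0\le\lambda_j\le1$ for all $j$, the process $\XX\sim\DPP_B(K)$ is defined by $\rho_\XX^{(k)}(x^{(1)},\dots,x^{(k)})=\det[K(x^{(i)},x^{(j)})]$. Its mean number of points is $N=\tr K$, which we assume to be positive. We call $K$ a \emph{Fourier kernel} if $B=[0,1]^d$, $\mathcal N=\ZZ^d$ and $\phi_j(x)=\e{2\ii\pi\langle j,x\rangle}$. No product structure is imposed on the $\lambda_j$.

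We use two standard facts.
\begin{itemize}
\item[(F1)] \cite[Theorem 7]{HKPV} Let $A$ be a random set containing each $j$ independently with probability $\lambda_j$. Given $A$, with $|A|=n$, draw $n$ points with joint density $|\det[\phi_j(x^{(i)})]_{j\in A,\,i\le n}|^2/n!$. The result has law $\DPP_B(K)$.
\item[(F2)] \cite{ST} For a Borel function $h\ge0$ and $\varphi=1-\e{-h}$, one has $\EE\prod_{x\in\XX}\e{-h(x)}=\det(\Id-\sqrt\varphi K\sqrt\varphi)$.
\end{itemize}

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Inequalities between operators refer to quadratic forms. The spectral projection of $T\ge0$ on $(\eta,\infty)$ is written $\mathbf 1(T>\eta)$.

\section{Projections of a DPP with a general kernel}\label{sec:main}

\subsection{Distribution of $\XX_I$}

Define a continuous map $v:B\to\ell^2(\mathcal N)$ and positive trace class operators $M_I(x)$, $x\in B_I$, by
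\[
v(z)=\Big(\sqrt{\lambda_j/N}\;\overline{\phi_j(z)}\Big)_{j\in\mathcal N},\qquad
M_I(x)=\int_{B_{I^c}}v(x,u)\,v(x,u)^*\de u,
\]
with $M_{\overline d}=vv^*$. Then
\begin{equation}\label{eq:v}
v(z)^*v(z')=K(z,z')/N,\qquad M_\emptyset=\operatorname{diag}(\lambda_j/N)\le N^{-1}\Id .
\end{equation}
We denote the depth of repulsion by $\delta_I(x)=1-g_{\XX_I}(x,x)$.

\begin{theorem}\label{thm:law}
Let $\XX\sim\DPP_B(K)$ and $\emptyset\ne I\subseteq\overline d$.
\begin{itemize}
\item[(i)] The intensity functions of $\XX_I$ are
\begin{equation}\label{eq:rhok}
\rho^{(k)}_{\XX_I}(x^{(1)},\dots,x^{(k)})=N^k\sum_{\sigma\in S_k}\operatorname{sgn}(\sigma)\prod_{(i_1\dots i_m)}\tr\big(M_I(x^{(i_1)})\cdots M_I(x^{(i_m)})\big),
\end{equation}
where the product is over all cycles of $\sigma$, fixed points included. In particular $\rho_{\XX_I}=N\tr M_I$. Where this is positive, $\delta_I=\|M_I\|_2^2/(\tr M_I)^2>0$ and
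\begin{equation}\label{eq:pcf}
0\le1-g_{\XX_I}(x,y)=\frac{\tr(M_I(x)M_I(y))}{\tr M_I(x)\,\tr M_I(y)}\le\sqrt{\delta_I(x)\delta_I(y)}.
\end{equation}
\item[(ii)] For every Borel function $h\ge0$ on $B_I$,
\[
\EE\prod_{x\in\XX_I}\e{-h(x)}=\det\Big(\Id-N\int_{B_I}(1-\e{-h(x)})M_I(x)\de x\Big).
\]
\item[(iii)] If $K$ is a Fourier kernel, $\XX_I$ is distributed as the superposition of independent DPPs with kernels
\[
K_{I,l}(x,y)=\sum_{j:\,j_{I^c}=l}\lambda_j\e{2\ii\pi\langle j_I,x-y\rangle},\qquad l\in\ZZ^{I^c}.
\]
Its depth is the constant $\delta_I=N^{-2}\sum_l(\tr K_{I,l})^2$.
\end{itemize}
\end{theorem}

Under \eqref{eq:sep}, $M_I(x)$ is the tensor product of a rank one operator and an operator that does not depend on $x$. A cycle of length $m$ in \eqref{eq:rhok} then contributes $\tr(K_{I^c}^m)$ times a product of values of $K_I$, and we recover \cite[Theorem 2.1]{MCA}. Part (iii) is the analogue on the torus of the decoupling of fermions in a central potential into angular sectors \cite{SLMS}.

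In general $\XX_I$ is not a superposition of independent DPPs, even for stationary $K$. Take $K(x,y)=1+\e{\ii\pi(2(x_1-y_1)+(x_2-y_2))}$ on $[0,1]^2$. Then $\XX_{\{1\}}$ has exactly two points, and its second intensity is $2-8\pi^{-2}\cos 2\pi(x-y)$. A superposition with exactly two points is either one DPP or two independent points. Its second intensity vanishes on the diagonal in the first case and has rank at most two in the second. The function above is positive and has rank three.

\subsection{The exact loss of repulsion}

From now on $B=[0,1]^d$ and $N>1$. The only assumption we make on the kernel concerns its diagonal.

\medskip\noindent\textbf{Assumption \eqref{hyp}.} For a constant $\Lambda\ge1$,
\begin{equation}\label{hyp}\tag{$H_\Lambda$}
K(x,x)\le\Lambda N,\qquad x\in B.
\end{equation}
Every DPP with constant intensity satisfies it with $\Lambda=1$. We summarize the depth of $\XX_I$ by
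\begin{equation}\label{eq:r}
r_I=\frac1N\int_{B_I}\sqrt{\delta_I(x)}\,\rho_{\XX_I}(x)\de x=\int_{B_I}\|M_I(x)\|_2\de x\in[0,1].
\end{equation}
For a stationary kernel, $\delta_I$ is constant and \eqref{eq:pcf} gives $\min g_{\XX_I}=1-r_I^2$.

\begin{theorem}\label{thm:depth}
Let $\XX\sim\DPP_B(K)$.
\begin{itemize}
\item[(i)] Under \eqref{hyp}, there is a probability vector $a=(a_1,\dots,a_d)$ such that
\begin{equation}\label{eq:depth}
r_I\le a(I)+C\,N^{-1/3^d}\qquad\text{for all }\emptyset\ne I\subseteq\overline d,
\end{equation}
where $C$ depends only on $d$ and $\Lambda$.
\item[(ii)] If $K$ is a Fourier kernel, there is a probability vector $a$ such that
\begin{equation}\label{eq:depthF}
r_I\le a(I)+\frac{1-a(I)}{\sqrt N}\qquad\text{for all }\emptyset\ne I\subseteq\overline d.
\end{equation}
\item[(iii)] Conversely, for every probability vector $a$ there are Fourier kernels with exactly $N=2,3,\dots$ points such that $r_I\to a(I)$ for all $I$. For each integer $N\ge2$ there is also a Fourier kernel for which \eqref{eq:depthF} holds for only one $a$, with equality for all $I$.
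\end{itemize}
\end{theorem}

The average of $a(I)$ over the sets of cardinality $\iota$ is $\iota/d$. Parts (i) and (iii) therefore give
\begin{equation}\label{eq:minimax}
\lim_{N\to\infty}\ \sup_K\ \min_{|I|=\iota}\ \inf_{x}\,\big(1-g_{\XX_I}(x,x)\big)=\Big(\frac\iota d\Big)^2,
\end{equation}
where $N$ runs through the integers and the supremum is over all DPP kernels with constant intensity $N$. They also give $\sum_ir_{\{i\}}\le1+o(1)$, while the same sum equals $d$ for a Latin hypercube sample.

Some control of the intensity is necessary. If $K$ is the orthogonal projection on $N$ product functions supported in $N$ disjoint cubes along the main diagonal, then $r_I=1$ for all $I$. For an arbitrary kernel, our proof gives \eqref{eq:depth} with the additional term $N^{-1}\int\rho_\XX\mathbf 1\{\rho_\XX>\Lambda N\}$ on the right.

For $d=2$, part (ii) follows from the diagonal case of Audenaert's inequality $\|\tr_1\varrho\|_2+\|\tr_2\varrho\|_2\le1+\|\varrho\|_2$ for bipartite density matrices \cite{Aud}. For general $d$ and constant intensity, one may apply Hoeffding's decomposition \cite{Hoe} to $vv^*$, but this only bounds the left side of \eqref{eq:minimax} by $\iota/d$. To obtain the square, we decompose $v$ itself, using almost orthogonal finite rank projections $\Pi_J$ that depend on $x_J$ only. Norms of sums of almost orthogonal projections are a familiar tool in quantum information, for instance for monogamy games \cite{TFKW}, and related norm bounds are used for random access codes \cite{FMT}.

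\subsection{Local distribution of the projections}

The depth says nothing about the range of the repulsion. For a design, the relevant range in $\XX_I$ is the typical spacing $N^{-1/\iota}$. For each $I\neq\emptyset$, fix a positive integer $m_I\le N^{1/\iota}$, and let $\mathcal Q_I$ be the division of $B_I$ into cubes of side $1/m_I$. The average number of points per cube is $t_I=N/m_I^\iota\ge1$.

\begin{theorem}\label{thm:local}
Let $\XX\sim\DPP_B(K)$ satisfy \eqref{hyp}. For every $I\ne\emptyset$ and $Q\in\mathcal Q_I$ there are independent point processes $\YY_Q$ and $\ZZZ_Q$ on $Q$ such that:
\begin{itemize}
\item[(i)] $\ZZZ_Q$ is Poisson, $\YY_Q$ is the projection of a DPP of finite rank, and their intensities add up to $\rho_{\XX_I}$;
\item[(ii)] $\dTV(\XX_I\cap Q,\ \YY_Q\cup\ZZZ_Q)\le2\Lambda^{3/2}\,t_I^2\,N^{-1/(6d)}$;
\item[(iii)] the non-Poisson fractions $p_I=1-N^{-1}\sum_{Q\in\mathcal Q_I}\EE|\ZZZ_Q|\in[0,1]$ satisfy
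\begin{equation}\label{eq:shares}
\sum_{\emptyset\ne I\subseteq\overline d}p_I\le1+2^d\Lambda\,N^{-1/(6d)}.
\end{equation}
\end{itemize}
\end{theorem}

The approximation in (ii) remains valid on cubes with a growing number of points, as long as $t_I=o(N^{1/(12d)})$. The sum in \eqref{eq:shares} includes $I=\overline d$. Hence, if the Poisson fraction of $\XX$ itself tends to zero, then the Poisson fraction of every proper projection tends to one. In all cases, some projection has a non-Poisson fraction at most $1/(2^d-1)+o(1)$. Proposition~\ref{prop:anova} shows that every probability vector $(p_I)$ occurs in the limit, with a Poisson component that cannot be enlarged.

\section{Examples}\label{sec:ex}

\subsection{Product kernels}

The Gaussian, $L^1$-exponential and Dirichlet kernels of \cite{MCA} are products of $d$ stationary one-dimensional kernels. Such kernels cannot share their repulsion between projections.

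\begin{proposition}\label{prop:product}
Let $\XX\sim\DPP_B(K)$, where $K(x,y)=\prod_iK_i(x_i-y_i)$ and the $K_i$ are continuous covariance functions.
\begin{itemize}
\item[(i)] For each $\iota$, $\min_{|I|=\iota}\delta_I\le N^{\iota/d-1}$.
\item[(ii)] For all sets $I$ except at most one, Theorem~\ref{thm:local} holds with $\YY_Q=\emptyset$ for every $Q\in\mathcal Q_I$.
\end{itemize}
\end{proposition}

\subsection{Cross kernels}\label{sec:cross}

Let $n_1,\dots,n_d$ be nonnegative integers with sum $N$, and put $a_i=n_i/N$. We place the frequencies on the coordinate axes:
\begin{equation}\label{eq:cross}
K(x,y)=\sum_{i=1}^d\sum_{k=1}^{n_i}\e{2\ii\pi k(x_i-y_i)}.
\end{equation}
This DPP has exactly $N$ points. By Theorem~\ref{thm:law}(iii), $\XX_I$ is the superposition of the cross DPP on $B_I$ with parameters $(n_i)_{i\in I}$ and of $N(1-a(I))$ independent uniform points. Thus
\begin{equation}\label{eq:crossdepth}
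r_I^2=\delta_I=a(I)^2+\frac{1-a(I)}N.
\end{equation}
These kernels prove Theorem~\ref{thm:depth}(iii). Unlike the Dirichlet kernels of \cite{MCA}, they require no factorization of $N$.

\subsection{Kernels that are locally repulsive in every projection}

A cross kernel repels at distances of order $1/N$, which is the right range for $\iota=1$ only. To reach the other projections, we put frequencies in every coordinate subspace. Fix a probability vector $(p_J)$ indexed by the nonempty subsets of $\overline d$. For an integer $N$, let $n_J=\lfloor(p_JN)^{1/|J|}\rfloor$ and
\[
F_J=\{j\in\ZZ^d:\ 1\le j_i\le n_J\text{ for }i\in J,\ j_i=0\text{ for }i\notin J\}.
\]
These sets are disjoint, and their union has $N-o(N)\le N$ elements. Complete it arbitrarily to a set $F\subset\ZZ^d$ with $N$ elements, and put
\begin{equation}\label{eq:anova}
K(x,y)=\sum_{j\in F}\e{2\ii\pi\langle j,x-y\rangle}.
\end{equation}

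\begin{proposition}\label{prop:anova}
Let $\XX$ have kernel \eqref{eq:anova}, let $I\ne\emptyset$, and let $N\to\infty$.
\begin{itemize}
\item[(i)] On every bounded Borel subset of $[0,\infty)^I$, the process $N^{1/\iota}\XX_I$ converges in total variation to the superposition of a Poisson process with intensity $1-p_I$ and an independent DPP with intensity $p_I$ and kernel
\[
S(x,y)=\prod_{i\in I}\frac{\sin\big(\pi p_I^{1/\iota}(x_i-y_i)\big)}{\pi(x_i-y_i)}.
\]
\item[(ii)] Suppose that $t_I\to t\in[1,\infty)$. Let $\YY_Q,\ZZZ_Q$ be any independent finite point processes, with $\ZZZ_Q$ Poisson, such that $\max_{Q\in\mathcal Q_I}\dTV(\XX_I\cap Q,\YY_Q\cup\ZZZ_Q)\to0$. Then
\[
\liminf_{N\to\infty}\Big(1-N^{-1}\sum_{Q\in\mathcal Q_I}\EE|\ZZZ_Q|\Big)\ge p_I.
\]
\end{itemize}
\end{proposition}

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} takes $d=6$ and $N=600$, one of the settings used in \cite{MCA}. Its rows are evaluations of Proposition~\ref{prop:product}(i), \eqref{eq:crossdepth} and \eqref{eq:depthF}; no simulation is involved. At this size the cross kernel already improves on every product kernel by a factor of at least two, and of almost eight for $\iota=2$.

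\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
$\iota$&1&2&3&4&5\\\hline
Upper bound for product kernels&0.005&0.014&0.041&0.119&0.344\\
Cross kernel, $n_i=100$&0.029&0.112&0.251&0.445&0.695\\
Upper bound for Fourier kernels&0.040&0.130&0.271&0.463&0.706
\end{tabular}
\caption{Smallest depth $\min_{|I|=\iota}\delta_I$, rounded to three decimals.}\label{tab}
\end{table}

\section*{Conclusion}

Separability is not needed to describe the projections of a DPP, and product kernels are far from optimal for the design problem. For all Hermitian continuous kernels with intensity $O(N)$, the depths are constrained by $r_I\le a(I)+o(1)$ and the local non-Poisson fractions by $\sum_Ip_I\le1+o(1)$. Both constraints are attained by explicit Fourier kernels. The remainder in \eqref{eq:depthF} is sharp. We do not claim that the exponents in \eqref{eq:depth} and in Theorem~\ref{thm:local} are sharp, and we do not know whether \eqref{eq:depth} holds with a remainder $O(N^{-1/2})$ for all kernels satisfying \eqref{hyp}.

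\appendix

\section{Proof of Theorem~\ref{thm:law}}

(i) By \eqref{eq:v}, for $z_1,\dots,z_m\in B$,
\[
K(z_1,z_2)K(z_2,z_3)\cdots K(z_m,z_1)=N^m\tr\big(v(z_1)v(z_1)^*\cdots v(z_m)v(z_m)^*\big).
\]
Expand the determinant in \eqref{eq:proj} and apply this identity to each cycle. Every variable $u^{(i)}$ then appears in exactly one factor $vv^*$, and integration turns that factor into $M_I(x^{(i)})$. This gives \eqref{eq:rhok}. The cases $k=1,2$ give the equality in \eqref{eq:pcf}. The inequalities follow from $0\le\tr(TT')\le\|T\|_2\|T'\|_2$ for positive operators $T,T'$.

(ii) Let $\varphi(z)=1-\e{-h(z_I)}$, and define $V:L^2(B)\to\ell^2(\mathcal N)$ by $Vf=\sqrt N\int_B f\sqrt\varphi\,v$. Then $V^*V=\sqrt\varphi K\sqrt\varphi$ and $VV^*=N\int_{B_I}(1-\e{-h})M_I$. These operators have the same nonzero eigenvalues, so (F2) gives the formula.

(iii) For a Fourier kernel,
\[
M_I(x)_{j,j'}=N^{-1}\sqrt{\lambda_j\lambda_{j'}}\,\e{-2\ii\pi\langle j_I-j'_I,x\rangle}\,\mathbf 1\{j_{I^c}=j'_{I^c}\}.
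\]
Thus $M_I(x)$ is block diagonal, with blocks $v_l(x)v_l(x)^*$ such that $Nv_l(x)^*v_l(y)=K_{I,l}(x,y)$. The determinant in (ii) is the product of the determinants of the blocks. By the argument of (ii), these are the Laplace functionals of the DPPs with kernels $K_{I,l}$. Finally, $\tr M_I=1$ and $\|M_I\|_2^2=\sum_l\|v_l\|^4=N^{-2}\sum_l(\tr K_{I,l})^2$.\qed

\section{Proof of Theorem~\ref{thm:depth}}\label{app:depth}

We regard $B$ as a probability space with Lebesgue measure. The integral over $B$ is written $\Av$, and the integral over $x_{J^c}$ with $x_J$ fixed is written $\Av_J$. Thus $M_J=\Av_J[vv^*]$, $\Av_L\Av_J=\Av_{L\cap J}$ and $r_I=\Av\|M_I\|_2$.

We use a standard estimate, a variant of the one in \cite{TFKW}. For orthogonal projections $\Pi_1,\dots,\Pi_n$,
\begin{equation}\label{eq:sumproj}
\Big\|\sum_k\Pi_k\Big\|\le1+\Big(\sum_{k\ne l}\|\Pi_k\Pi_l\|^2\Big)^{1/2}.
\end{equation}
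Indeed, if $T$ is the row $(\Pi_1\ \cdots\ \Pi_n)$, the left side is $\|TT^*\|=\|T^*T\|$. It then suffices to split the block matrix $T^*T=[\Pi_k\Pi_l]$ into its diagonal and off-diagonal parts.

\subsection*{Part (i)}

The proof uses only that $v$ is measurable and that
\begin{equation}\label{eq:onlyuse}
\|v\|^2\le\Lambda,\qquad\Av\|v\|^2\le1,\qquad M_\emptyset\le N^{-1}\Id.
\end{equation}
In particular $\|M_J\|\le\tr M_J\le\Lambda$. The letter $C$ denotes constants depending only on $d$ and $\Lambda$; all inductions below have at most $d$ steps. Since $r_{\overline d}=1$, we only need to consider proper subsets of $\overline d$, and $H,I,J,L$ denote such subsets. Put
\[
\eta_m=N^{-3^{-m}},\qquad\text{so that}\qquad\eta_0=1/N,\quad\eta_{m-1}=\eta_m^3\le\eta_m\le1.
\]

\emph{Step 1: the decomposition.} Define, by induction on $|J|$,
\[
R_J=\Id-\sum_{L\subsetneq J}\Pi_LR_L,\qquad\Pi_J=\mathbf 1\big(R_JM_JR_J^*>\eta_{|J|}\big),\qquad S_J=\sum_{L\subseteq J}\Pi_LR_L.
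\]
These operators are measurable functions of $x_J$ alone. We have $R_\emptyset=\Id$, and $\Pi_\emptyset=0$ by \eqref{eq:onlyuse}. By induction, $\|R_J\|\le C$ and $\|S_J\|\le C$. The definitions give
\begin{gather}
\Id-S_J=(\Id-\Pi_J)R_J,\qquad(\Id-S_J)M_J(\Id-S_J)^*\le\eta_{|J|}\Id,\label{eq:rest}\\
\Pi_J\le\eta_{|J|}^{-1}R_JM_JR_J^*,\qquad\tr\Pi_J\le C/\eta_{|J|}.\label{eq:rank}
\end{gather}
Moreover, for $L\subsetneq J$,
\begin{equation}\label{eq:split}
R_J=(\Id-S_L)-\sum_{H\subsetneq J,\ H\not\subseteq L}\Pi_HR_H.
\end{equation}

\emph{Step 2: partial averages of $\Pi_J$ are small.} We claim that
\begin{equation}\label{eq:small}
\Av_L\Pi_J\le C\eta_{|J|}^2\,\Id\qquad\text{for all }L\subsetneq J.
\end{equation}
We argue by induction on $m=|J|$. For $M\ge0$ and bounded $T_1,\dots,T_n$, one has $(\sum T_k)M(\sum T_k)^*\le n\sum T_kMT_k^*$. Also $\Pi_HR_HM_JR_H^*\Pi_H\le C\Pi_H$. Hence \eqref{eq:rank} and \eqref{eq:split} give
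\[
\eta_m\Pi_J\le C(\Id-S_L)M_J(\Id-S_L)^*+C\sum_{H\subsetneq J,\ H\not\subseteq L}\Pi_H.
\]
Apply $\Av_L$. Since $S_L$ depends only on $x_L$ and $\Av_LM_J=M_L$, the first term becomes at most $C\eta_{|L|}\Id\le C\eta_{m-1}\Id$, by \eqref{eq:rest}. The sum is empty if $m=1$. Otherwise, each $H$ in it satisfies $|H|<m$ and $L\cap H\subsetneq H$, so the induction hypothesis gives
\[
\Av_L\Pi_H=\Av_{L\cap H}\Pi_H\le C\eta_{|H|}^2\Id\le C\eta_{m-1}\Id.
\]
As $\eta_{m-1}/\eta_m=\eta_m^2$, this proves \eqref{eq:small}.

\emph{Step 3: the $\Pi_J$ are almost orthogonal.} We claim that
\begin{equation}\label{eq:orth}
\Av\|\Pi_L\Pi_J\|^2\le C\eta_m\qquad\text{for }L\ne J,\quad m=\max(|L|,|J|).
\end{equation}
Since $\|\Pi_L\Pi_J\|=\|\Pi_J\Pi_L\|$, we may assume $|L|\le|J|=m$. If $L\not\subseteq J$, then \eqref{eq:small} and \eqref{eq:rank} give
\[
\Av\|\Pi_L\Pi_J\|^2\le\Av\tr(\Pi_L\Pi_J)=\Av\tr\big((\Av_{L\cap J}\Pi_L)\Pi_J\big)\le C\eta_{|L|}^2/\eta_m\le C\eta_m.
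\]
If $L\subsetneq J$, we use induction on $m$. By \eqref{eq:rest}, $\Pi_L(\Id-S_L)=0$. So \eqref{eq:rank} and \eqref{eq:split} give
\[
\|\Pi_L\Pi_J\|^2=\|\Pi_L\Pi_J\Pi_L\|\le\frac\Lambda{\eta_m}\|\Pi_LR_J\|^2\le\frac C{\eta_m}\sum_{H\subsetneq J,\ H\not\subseteq L}\|\Pi_L\Pi_H\|^2.
\]
In this sum, which is empty for $m=1$, the sets $H$ and $L$ are distinct and have at most $m-1$ elements. The mean of the right side is therefore at most $C\eta_{m-1}/\eta_m\le C\eta_m$. This proves \eqref{eq:orth}.

\emph{Step 4: conclusion.} Put $\varepsilon=\eta_{d-1}^{1/2}\le N^{-1/3^d}$, $\Delta=\max_{L\ne J}\|\Pi_L\Pi_J\|$ and $q_J=\Av[v^*\Pi_Jv]\ge0$. Then $q_\emptyset=0$, and $\Av\Delta\le C\varepsilon$ by \eqref{eq:orth}. By \eqref{eq:sumproj} and \eqref{eq:onlyuse},
\begin{equation}\label{eq:sumq}
\sum_Jq_J\le1+C\varepsilon.
\end{equation}
Fix $I$. By \eqref{eq:rest},
\[
\|(\Id-S_I)M_I\|_2\le\|(\Id-S_I)M_I^{1/2}\|\,\|M_I^{1/2}\|_2\le\varepsilon\sqrt\Lambda.
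\]
We have $M_I-S_IM_IS_I^*=(\Id-S_I)M_I+S_IM_I(\Id-S_I)^*$, and the Hilbert--Schmidt norm of a positive operator is at most its trace. Since $S_I$ depends only on $x_I$, it follows that
\[
r_I\le\Av\tr(S_IM_IS_I^*)+C\varepsilon=\Av[v^*S_I^*S_Iv]+C\varepsilon.
\]
The identity $\Pi_JR_J=\Pi_J-\sum_{L\subsetneq J}\Pi_J\Pi_LR_L$ shows that $\|S_I-\sum_{J\subseteq I}\Pi_J\|\le C\Delta$. Expanding the product, we get $\|S_I^*S_I-\sum_{J\subseteq I}\Pi_J\|\le C\Delta$. Therefore
\[
r_I\le\sum_{J\subseteq I}q_J+C\varepsilon\le b(I)+C\varepsilon,\qquad\text{where }b_i=\sum_{J\neq\emptyset:\ \min J=i}q_J.
\]
By \eqref{eq:sumq}, there is a probability vector $a$ with $b_i\le(1+C\varepsilon)a_i$ for all $i$. This proves \eqref{eq:depth}.

If \eqref{hyp} fails, the map $v\mathbf 1\{\|v\|^2\le\Lambda\}$ still satisfies \eqref{eq:onlyuse}. Using it in place of $v$ changes $\Av\|M_I\|_2$ by at most $\Av[\|v\|^2\mathbf 1\{\|v\|^2>\Lambda\}]$. This gives the extension stated after the theorem.

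\subsection*{Part (ii)}

For a summable function $\mu:\ZZ^d\to[0,\infty)$, define $\mu^I(l)=\sum_{j:\,j_{I^c}=l}\mu(j)$ for $l\in\ZZ^{I^c}$. In this part the norms are $\ell^p$ norms.

\begin{lemma}\label{lem:marg}
There is $b\in[0,\infty)^d$ such that $b(\overline d)=\|\mu\|_1-\|\mu\|_2$ and $\|\mu^I\|_2\le\|\mu\|_2+b(I)$ for all $I\subseteq\overline d$.
\end{lemma}

\begin{proof}
All the norms involved are continuous in $\mu\in\ell^1$, and $b$ is bounded by $\|\mu\|_1$. By truncation and compactness we may thus assume that $\mu$ has finite support. We use induction on its size. If the support has at most one point, take $b=0$.

Otherwise some coordinate $i$ is not constant on the support. Let $c$ be one of its values, and write $\mu=\mu_1+\mu_2$ with $\mu_1=\mu\mathbf 1\{j_i=c\}$. Both parts have smaller support. Let $b_1,b_2\in[0,\infty)^d$ be the vectors associated with them, and let $y_k=\|\mu_k\|_2$. Then $\|\mu\|_2=(y_1^2+y_2^2)^{1/2}$. With $e_i$ the $i$th basis vector, put
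\[
b=b_1+b_2+(y_1+y_2-\|\mu\|_2)\,e_i.
\]
This vector is nonnegative and has the required sum. If $i\in I$, then
\[
\|\mu^I\|_2\le\|\mu_1^I\|_2+\|\mu_2^I\|_2\le y_1+b_1(I)+y_2+b_2(I)=\|\mu\|_2+b(I).
\]
If $i\notin I$, then $\mu_1^I$ and $\mu_2^I$ have disjoint supports. The triangle inequality in $\RR^2$ gives
\[
\|\mu^I\|_2\le\big((y_1+b_1(I))^2+(y_2+b_2(I))^2\big)^{1/2}\le\|\mu\|_2+b_1(I)+b_2(I)=\|\mu\|_2+b(I).\qedhere
\]
\end{proof}

Apply the lemma to $\mu(j)=\lambda_j/N$. We have $\|\mu\|_1=1$ and $\|\mu\|_2\le N^{-1/2}<1$, and $r_I=\|\mu^I\|_2$ by Theorem~\ref{thm:law}(iii). With $a=b/(1-\|\mu\|_2)$ we obtain $r_I\le a(I)+(1-a(I))\|\mu\|_2$, which implies \eqref{eq:depthF}.

\subsection*{Part (iii)}

Take cross kernels with $n_i/N\to a_i$ and use \eqref{eq:crossdepth}. For the last claim, take $n_1=N$. Then $r_I=1$ if $1\in I$, and $r_I=N^{-1/2}$ otherwise. Inequality \eqref{eq:depthF} for $I=\{1\}$ forces $a=e_1$, and with this $a$ it is an equality for every $I$.\qed

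\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Poisson approximation of a DPP whose eigenvalues are all small is well known; see \cite{DV} for bounds of this kind. Here only some eigenvalues are small, and we need the resulting Poisson process to be independent of the rest.

\begin{lemma}\label{lem:poisson}
Let $K(x,y)=\sum_j\mu_j\psi_j(x)\overline{\psi_j(y)}$ be the Mercer expansion of a DPP kernel with trace $s$ on a box $W$. Let $\mathcal J$ be a set of indices such that $\mu_j\le1/2$ for $j\in\mathcal J$. Let $K''$ be the sum over $\mathcal J$, and $K'=K-K''$. Let $\XX\sim\DPP_W(K)$ and $\YY\sim\DPP_W(K')$, and let $\ZZZ$ be a Poisson process with intensity $K''(x,x)$, independent of $\YY$. Then
\[
\dTV(\XX,\YY\cup\ZZZ)\le2s\|K''\|_2.
\]
\end{lemma}

\begin{proof}
Deleting terms of the expansion changes the law of each of the three processes by at most the deleted trace in total variation; for the DPPs this follows from (F1). So we may assume that the sum is finite.

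We work with finite signed measures on the space of finite configurations. Let $\|\cdot\|_1$ be the total variation norm, and let $*$ be the convolution that corresponds to independent superposition. Let $D_A$ be the law in (F1) associated with $(\psi_j)_{j\in A}$, and write $D_j=D_{\{j\}}$. The unit of $*$ is $D_\emptyset$. Put $G=\sum_{j\in\mathcal J}\mu_j(D_j-D_\emptyset)$. For $u\ge0$, the convolution exponential $\exp(uG)$ is the Poisson law with intensity $uK''(x,x)$.

We first show that, for any numbers $c_j\ge0$,
\begin{equation}\label{eq:onestep}
\Big\|\sum_{j\notin A}c_j\,(D_{A\cup\{j\}}-D_A*D_j)\Big\|_1\le|A|\Big(\sum_{j\notin A}c_j^2\Big)^{1/2}.
\end{equation}
Let $n=|A|$ and $\Psi(y_1,\dots,y_n)=\det[\psi_i(y_k)]_{i\in A,\,k\le n}$, so that $\int|\Psi|^2=n!$. For $y\in W^{n+1}$, let $y_{-k}$ be $y$ without its $k$th point. Expanding along the row of $\psi_j$, the density of $D_{A\cup\{j\}}$ is
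\[
\frac1{(n+1)!}\sum_{k,l=1}^{n+1}(-1)^{k+l}\psi_j(y_k)\overline{\psi_j(y_l)}\,\Psi(y_{-k})\overline{\Psi(y_{-l})}.
\]
The terms $k=l$ form the symmetric density of $D_A*D_j$. Put $\Gamma(y,y')=\sum_{j\notin A}c_j\psi_j(y)\overline{\psi_j(y')}$. For $k\ne l$, the Cauchy--Schwarz inequality in $(y_k,y_l)$, followed by integration over the other points, gives
\[
\int|\Gamma(y_k,y_l)|\,|\Psi(y_{-k})|\,|\Psi(y_{-l})|\de y\le n!\,\|\Gamma\|_2.
\]
There are $n(n+1)$ such pairs, and $\|\Gamma\|_2^2=\sum_{j\notin A} c_j^2$. This proves \eqref{eq:onestep}.

For $u\in[0,1]$, let $\nu_u$ be the law $\DPP_W(K'+uK'')$. By (F1), $\nu_u=\EE_uD_A$, where $A$ contains each $j$ independently, with probability $u\mu_j$ if $j\in\mathcal J$ and $\mu_j$ otherwise. Differentiating these probabilities gives
\[
\frac{\mathrm d\nu_u}{\mathrm du}=\EE_u\sum_{j\in\mathcal J}c_j\,(D_{A\cup\{j\}}-D_A),\qquad c_j=\frac{\mu_j\mathbf 1\{j\notin A\}}{1-u\mu_j}\le2\mu_j.
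\]
Hence
\[
\frac{\mathrm d\nu_u}{\mathrm du}-\nu_u*G=\EE_u\sum_{j\in\mathcal J}\Big[c_j(D_{A\cup\{j\}}-D_A*D_j)+(c_j-\mu_j)\,D_A*(D_j-D_\emptyset)\Big].
\]
Let $h=\|K''\|_2\le s$. We have $\EE_u|A|\le s$ and $\EE_u|c_j-\mu_j|=2u\mu_j^2$. By \eqref{eq:onestep}, the last display has norm at most $2sh+4uh^2$. Its convolution with the probability measure $\exp((1-u)G)$ is the derivative of $\nu_u*\exp((1-u)G)$. Integrating over $u$, we get
\[
\|\nu_1-\nu_0*\exp(G)\|_1\le2sh+2h^2\le4sh.\qedhere
\]
\end{proof}

\emph{Construction and proof of (i), (ii).} Put $\eta=N^{-1/(3d)}$. For $Q\in\mathcal Q_I$, of volume $|Q|=t_I/N$, let
\[
\widetilde Q=Q\times B_{I^c},\qquad M_Q=\frac1{|Q|}\int_{\widetilde Q}vv^*,\qquad P_Q=\mathbf 1(M_Q>\eta).
\]
As in the proof of Theorem~\ref{thm:law}(ii), the restriction of $K$ to $\widetilde Q$ has the same nonzero eigenvalues as $t_IM_Q$. Write this restriction as $K'+K''$, where $K'$ collects the eigenvalues larger than $t_I\eta$. Let $\YY_Q$ and $\ZZZ_Q$ be the projections on $Q$ of a DPP with kernel $K'$ and of an independent Poisson process with intensity $K''(x,x)$. Then (i) holds, and
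\begin{equation}\label{eq:meanY}
\EE|\YY_Q|=\tr K'=t_I\tr(M_QP_Q)=N\int_{\widetilde Q}v^*P_Qv.
\end{equation}
The restricted kernel has trace $s\le\Lambda t_I$, and $\|K''\|_2^2\le t_I\eta s\le\Lambda t_I^2\eta$. Projection does not increase $\dTV$. If $t_I\eta\le1/2$, Lemma~\ref{lem:poisson} therefore bounds the distance in (ii) by $2\Lambda^{3/2}t_I^2\eta^{1/2}$. If $t_I\eta>1/2$, this number exceeds $1$ and there is nothing to prove.

\emph{Proof of (iii).} For almost every $x\in B$, let $P^I(x)=P_Q$, where $Q\in\mathcal Q_I$ contains $x_I$. By (i) and \eqref{eq:meanY}, $p_I=\Av[v^*P^Iv]$. Let $I\ne J$ be nonempty, with $|J|\le|I|=\iota$. Since $P_Q\le M_Q/\eta$,
\[
\Av\|P^IP^J\|^2\le\Av\tr(P^IP^J)\le\frac1{\eta^2}\sum_{Q\in\mathcal Q_I,\,Q'\in\mathcal Q_J}\frac{|\widetilde Q\cap\widetilde Q'|}{|\widetilde Q|\,|\widetilde Q'|}\int_{\widetilde Q\times\widetilde Q'}\frac{|K|^2}{N^2}.
\]
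The ratio of volumes is a product over the coordinates. A coordinate outside $I\cap J$ contributes $1$, and a coordinate in $I\cap J$ contributes at most $m_I$. Since $|I\cap J|\le\iota-1$, the ratio is at most $m_I^{\iota-1}\le N^{1-1/d}$. Also $\int_{B^2}|K|^2=\sum_j\lambda_j^2\le N$. Thus
\[
\Av\|P^IP^J\|^2\le\eta^{-2}N^{-1/d}=N^{-1/(3d)}.
\]
By \eqref{eq:sumproj}, \eqref{hyp} and Jensen's inequality,
\[
\sum_Ip_I\le1+\Lambda\Big(\sum_{I\ne J}\Av\|P^IP^J\|^2\Big)^{1/2}\le1+2^d\Lambda N^{-1/(6d)}.
\]
This is \eqref{eq:shares}.\qed

\section{Proofs of Propositions~\ref{prop:product} and~\ref{prop:anova}}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
(i) By \cite[Theorem 2.1]{MCA}, $\delta_I=\prod_{i\notin I}\kappa_i$ with $\kappa_i=\tr(K_i^2)/\tr(K_i)^2$. We have $\prod_i\kappa_i=\tr(K^2)/N^2\le1/N$. The geometric mean of $\delta_I$ over the sets of cardinality $\iota$ is $(\prod_i\kappa_i)^{1-\iota/d}$, which gives the bound.

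(ii) Define $\gamma\in\RR^d$ by $\|K_i\|/\tr K_i=N^{-\gamma_i}$. Since $\|K\|\le1$, we have $\sum_i\gamma_i\ge1$. Let $\theta^I$ be the uniform probability vector on $I$. For $Q\in\mathcal Q_I$, write $\widetilde Q=\prod_iA_i$, so that $1/|A_i|\le N^{\theta^I_i}$. In the notation of Appendix~\ref{app:local},
\[
\|M_Q\|=\prod_i\frac{\|K_i|_{A_i\times A_i}\|}{|A_i|\tr K_i}.
\]
The $i$th factor is at most $N^{\theta_i^I-\gamma_i}$. It is also at most $1$, because its denominator is the trace of the operator in its numerator. As $\sum_i(\gamma_i-\theta^I_i)\ge0$,
\[
\|M_Q\|\le N^{-\sum_i(\gamma_i-\theta_i^I)_+}\le N^{-\|\gamma-\theta^I\|_1/2}.
\]
For $I\ne J$, $\|\theta^I-\theta^J\|_1=2-2|I\cap J|/\max(|I|,|J|)\ge2/d$. So $\|\gamma-\theta^I\|_1<1/d$ for at most one $I$. For every other $I$ we get $\|M_Q\|\le N^{-1/(2d)}\le\eta$, hence $P_Q=0$ and $\YY_Q=\emptyset$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anova}]
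(i) By \eqref{eq:proj}, the $k$th intensity of $N^{1/\iota}\XX_I$ at $(y^{(1)},\dots,y^{(k)})$ is
\[
\int_{B_{I^c}^k}\det\Big[N^{-1}K\big((N^{-1/\iota}y^{(l)},u^{(l)}),(N^{-1/\iota}y^{(m)},u^{(m)})\big)\Big]_{l,m=1}^k\de u^{(1)}\cdots\de u^{(k)}.
\]
The matrix is positive semidefinite with unit diagonal, so its determinant lies in $[0,1]$. Fix $l\ne m$, and let $w$ be the difference of the two arguments of $K$. Up to $o(1)$, the entry $(l,m)$ is the sum, over the sets $J$ with $p_J>0$, of
\[
\prod_{i\in J}\Big(N^{-1/|J|}\sum_{n=1}^{n_J}\e{2\ii\pi nw_i}\Big).
\]
Each factor has modulus at most $\min(1,N^{-1/|J|}/|\sin\pi w_i|)$. For almost every $(y,u)$ there are three cases.
\begin{itemize}
\item If $J\not\subseteq I$, a factor with $i\in J\setminus I$ is $O(N^{-1/|J|})$.
\item If $J\subsetneq I$, every factor is $O(N^{1/\iota-1/|J|})$, which tends to zero.
\item If $J=I$, the factors are Riemann sums. Their product tends to $S(y^{(l)},y^{(m)})$ times $\exp\big(\ii\pi p_I^{1/\iota}\sum_{i\in I}(y_i^{(l)}-y_i^{(m)})\big)$.
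\end{itemize}
The phases cancel in the determinant. By dominated convergence, the $k$th intensity tends almost everywhere to
\[
\det\big[S(y^{(l)},y^{(m)})+(1-p_I)\mathbf 1\{l=m\}\big]=\sum_{T\subseteq\{1,\dots,k\}}(1-p_I)^{k-|T|}\det\big[S(y^{(l)},y^{(m)})\big]_{l,m\in T}.
\]
This is the $k$th intensity of the stated superposition.

For a process whose intensities are bounded by $1$, the Janossy densities on a bounded set $W$ are $\sum_{k\ge0}\frac{(-1)^k}{k!}\int_{W^k}\rho^{(n+k)}(\cdot,z)\de z$. So the total variation distance on $W$ between two such processes is at most $\sum_k\frac{2^k}{k!}\|\rho_1^{(k)}-\rho_2^{(k)}\|_{L^1(W^k)}$. A second application of dominated convergence proves (i).

(ii) The law of $|\XX_I\cap Q|$ does not depend on $Q$, by stationarity. The rescaled cube $[0,t_I^{1/\iota}]^I$ differs from $W=[0,t^{1/\iota}]^I$ by a set of vanishing volume, and the rescaled intensity is $1$. By (i) and (F1), the count therefore converges in law to a variable $\xi$ with
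\[
\EE z^\xi=\e{(1-p_I)t(z-1)}\prod_j\big(1+\mu_j(z-1)\big),
\]
where the $\mu_j$ are the eigenvalues of $S$ on $W$. They are summable, so dominated convergence gives $z^{-1}\log\EE z^\xi\to(1-p_I)t$ as $z\to+\infty$.

Suppose that, for infinitely many $N$, some cube has $\EE|\ZZZ_Q|\ge\theta$, where $\theta>(1-p_I)t$ is fixed. Then $|\YY_Q|+|\ZZZ_Q|$ is distributed as the sum of a Poisson variable with mean $\theta$ and an independent variable $\zeta_N\ge0$. These sums converge in law to $\xi$, so the $\zeta_N$ are tight, and $\xi$ has a decomposition of the same form. This gives $\EE z^\xi\ge\e{\theta(z-1)}$ for all $z>1$, a contradiction. Hence $\limsup_N\max_Q\EE|\ZZZ_Q|\le(1-p_I)t$. Since there are $N/t_I$ cubes, (ii) follows.
\end{proof}

\end{document}
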